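# A short analysis of predictor–corrector algorithms for linear programming in neighborhoods given by least values of proximity measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao (2007) enlarged the 2-norm and ∞-norm neighborhoods of the central path by minimizing the proximity measure over the barrier parameter. We give one short analysis of his two predictor–corrector algorithms, in which a single triangle inequality bounds the predictor step in both norms. The 2-norm theorem is proved as stated. The ∞-norm theorem is false as printed. We prove all its conclusions, with the original constants, after correcting the corrector steplength and keeping the inner radius at least half the outer one. With the steplength that Zhao's proof intends, and the same safeguard, the $\mathrm O(n\log((x^0)^{\mathrm T}s^0/\varepsilon))$ bound holds for every fixed outer radius in $(0,1)$. This answers his question for the corrected algorithm. Quadratic convergence is also proved.

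*Keywords:* Linear programming; Interior-point algorithms; Predictor–corrector methods; Iteration complexity; Neighborhoods

## 1. Introduction

Let $A\in R^{m\times n}$ have rank $m$, and consider the linear program
$$\min\{c^{\mathrm T}x:\ Ax=b,\ x\ge0\}.$$
A pair $(x,s)>0$ is *strictly feasible* if $Ax=b$ and $A^{\mathrm T}y+s=c$ for some $y$. We suppose that such a pair exists. It lies on the central path when the componentwise product $v=xs$ is a multiple of the all-ones vector $e$.

The distance to the path is usually measured by $\|v/g-e\|$, where $g=x^{\mathrm T}s/n$ is the duality gap. Zhao [13] uses instead the least value
$$\delta(v)=\min_{\nu>0}\Big\|\frac v\nu-e\Big\|\tag{1}$$
and the resulting larger neighborhood
$$\mathcal N(\tau)=\{(x,s)\text{ strictly feasible}:\ \delta(xs)\le\tau\}.$$
The minimum in (1) is attained at
$$\mu=\frac{v^{\mathrm T}v}{e^{\mathrm T}v}\quad\text{(2-norm)},\qquad \mu=\frac{\max(v)+\min(v)}2\quad\text{(∞-norm)}.\tag{2}$$
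The first formula comes from minimizing a quadratic in $1/\nu$, and the second is checked at the start of Section 3. In particular, $\delta$ is continuous on the positive orthant.

The main results of [13], Theorems 2.1 and 3.1, give iteration bounds of order $\sqrt n$ and $n$ for predictor–corrector algorithms in these two neighborhoods. We know of no other proofs of them. The proofs in [13] follow the minimizer (2) as it moves along the predictor step, which takes a separate calculation for each norm. Our purpose is to show that this is unnecessary. Since $\delta$ is a minimum, any convenient $\nu$ bounds it from above. One triangle inequality then replaces Lemmas 2.2, 2.3, 3.2 and 3.3 of [13], with their rational majorant, harmonic-mean inequality and case distinctions. The decrease of the gap in the ∞-norm, the subject of Lemma 3.4 there, is obtained by multiplying two inequalities.

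Theorem 2.1 of [13] is proved here without change. Theorem 3.1 of [13] cannot be, because it is false as printed (Proposition 3.1). The printed corrector steplength does not solve the quadratic equation from which it is said to come, and it is too short to return to the inner neighborhood. We analyze two replacements, both with the inner radius kept at least half the outer radius $\bar\tau$. For fixed $\bar\tau$, this safeguard affects only finitely many $n$.

- Three quarters of the true root gives every conclusion of [13, Theorem 3.1], including its constant $1/4$, on the original range $0<\bar\tau\le1/2$.
- The true root gives these conclusions for all $0<\bar\tau<1$, with an asymptotically sharp constant in place of $1/4$. The range $\bar\tau>1/2$ was left open in [13, Section 4].

The closest earlier analysis is that of Mizuno, Todd and Ye [6]; see also [11, Chapter 5]. Lemma 2.1 is a form of their estimate of the second-order term, and Lemma 2.2 carries their predictor argument over to (1). Gonzaga [2] studied predictor–corrector methods in large ∞-norm neighborhoods. Other scale-invariant measures occur in Jansen, Roos and Terlaky [4] and in Sturm and Zhang [10]. It is also a known device to let the barrier parameter differ from the gap; see, e.g., Papp and Varga [8]. Quadratic convergence of the classical method is due to Ye, Güler, Tapia and Zhang [12] and to Mehrotra [5].

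Section 2 contains two lemmas common to both norms and the 2-norm theorem. Section 3 treats the ∞-norm, quadratic convergence and the counterexamples. The complexity proofs use no outside results.

Products, quotients, powers and inequalities of vectors are componentwise. The symbols $v,g,\mu$ belong to $(x,s)$, and a bar or superscript on the pair is inherited by them. Thus $g^k$ is the $\mu^k_{\rm gap}$ of [13]. We always have $0\le\tau<\bar\tau<1$ and write $d=\bar\tau-\tau$. On $\mathcal N(\bar\tau)$, in either norm,
$$(1-\bar\tau)\mu\le\min(v)\le g\le\max(v)\le(1+\bar\tau)\mu,\qquad\text{so}\quad v\ge\kappa ge,\quad \kappa=\frac{1-\bar\tau}{1+\bar\tau}.\tag{3}$$

## 2. The algorithm based on 2-norm neighborhoods

At a strictly feasible pair $(x,s)$, the *direction for* $u\in R^n$ is the unique solution of
$$A\Delta x=0,\qquad A^{\mathrm T}\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=u.\tag{4}$$
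We put $x(t)=x+t\Delta x$, $s(t)=s+t\Delta s$ and $w=\Delta x\Delta s$.

In either norm, the *predictor step* from $(x,s)\in\mathcal N(\tau)$ uses the direction for $u=-v$. It moves to $(\bar x,\bar s)=(x(\theta),s(\theta))$, where
$$\theta=\sup\{t\in[0,1]:\ (x(t'),s(t'))\in\mathcal N(\bar\tau)\text{ for all }t'\in[0,t]\}.$$
If $\theta=1$, then $(\bar x,\bar s)$ is feasible with zero gap, and the algorithm stops at an optimal solution. Statements about iterates refer to iterations with $\theta<1$.

**Algorithm 2.1** ([13]). Choose $\tau,\bar\tau\in(0,1)$ with
$$r\bar\tau\le\tau<\bar\tau,\qquad r=\frac{(1+3\bar\tau)^2}{2(1+\bar\tau)^3},$$
and a pair $(x^0,s^0)\in\mathcal N(\tau)$. For $k=0,1,\dots$, until $g^k\le\varepsilon$, do the following.

*Step 1 (Predictor).* From $(x^k,s^k)$ take the predictor step, of length $\theta^k$, to $(\bar x,\bar s)=(\bar x^k,\bar s^k)$. Put $p=\bar v/\bar\mu$.

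*Step 2 (Corrector).* From $(\bar x,\bar s)$ move to $(x^{k+1},s^{k+1})$ along the direction for $u=\bar\mu\,p(e-p)$, with steplength
$$\alpha=\frac{\min(p)-\sqrt{\min(p)^2-2(1-r)\max(p)}}{\max(p)}.$$

**Lemma 2.1.** *For the direction (4), let $q=u^2/(4v)$. Then:*

(a) *$x(t)s(t)=v+tu+t^2w$ and $e^{\mathrm T}w=0$;*

(b) *$q-(e^{\mathrm T}q)e\le w\le q$ and $\|w\|_2\le2e^{\mathrm T}q$;*

(c) *if $x(t)s(t)>0$ and $v+tu\ge0$, then $(x(t),s(t))>0$.*

**Proof.** Part (a) follows from (4), as $\Delta x\in\ker A$ and $\Delta s\in\operatorname{range}A^{\mathrm T}$. The vectors $q$ and $q-w=(s\Delta x-x\Delta s)^2/(4v)$ are nonnegative, and both have component sum $e^{\mathrm T}q$. This gives (b). In (c), $x_i(t)$ and $s_i(t)$ have the same sign, and that sign is positive because $s\,x(t)+x\,s(t)=2v+tu>0$. □

**Lemma 2.2.** *In either norm, a predictor step from $\mathcal N(\tau)$ with $\theta<1$ satisfies $(\bar x,\bar s)>0$, $\delta(\bar v)=\bar\tau$, $\bar g=(1-\theta)g$, and*
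$$d(1-\theta)\mu\le\theta^2\|w\|,\qquad \theta\ge\tfrac12\sqrt{d/n}.\tag{5}$$

**Proof.** By Lemma 2.1(a), the gap at $t$ is $(1-t)g$. Hence (3) gives $x(t)s(t)\ge\kappa(1-\theta)ge$ up to $t=\theta$, so $(\bar x,\bar s)>0$. Continuity of $\delta$ and maximality of $\theta$ give $\delta(\bar v)=\bar\tau$.

Now use the trial value $\nu=(1-\theta)\mu$ in (1). Since $\bar v=(1-\theta)v+\theta^2w$,
$$\bar\tau\le\Big\|\frac v\mu-e+\frac{\theta^2w}{(1-\theta)\mu}\Big\|\le\tau+\frac{\theta^2\|w\|}{(1-\theta)\mu}.$$
This is the first inequality in (5). Here $q=v/4$, so $\|w\|\le ng/2\le n\mu$ by Lemma 2.1(b) and (3). Thus $\theta^2\ge(1-\theta)d/n$. Either $\theta>3/4$ or $\theta^2\ge d/(4n)$, and the second inequality follows. □

**Theorem 2.1.** *Algorithm 2.1 is well defined, and for all $k$:*

(i) *$(x^k,s^k)\in\mathcal N(\tau)$ and $(\bar x^k,\bar s^k)\in\mathcal N(\bar\tau)$;*

(ii) *$g^{k+1}=(1-\theta^k)g^k$;*

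(iii) *$\theta^k\ge\sigma/\sqrt n$, where $\sigma=\frac12\sqrt{\bar\tau-\tau}$.*

*For fixed $\tau$ and $\bar\tau$, it therefore stops within $\mathrm O(\sqrt n\log((x^0)^{\mathrm T}s^0/\varepsilon))$ iterations.*

**Proof.** By induction and Lemma 2.2, it suffices to show that the corrector preserves the gap and ends in $\mathcal N(\tau)$. Formula (2) gives $e^{\mathrm T}p=p^{\mathrm T}p$. Hence $e^{\mathrm T}u=0$, so the gap is preserved. The same identity shows that $\min(p)\le1$.

By (3),
$$0<2(1-r)=\frac{(1-\bar\tau)^2(1+2\bar\tau)}{(1+\bar\tau)^3}\le\frac{(1-\bar\tau)^2}{1+\bar\tau}\le\frac{\min(p)^2}{\max(p)}.$$
So $\alpha$ is real and positive, and its definition gives
$$\alpha\max(p)\le\min(p)\le1,\qquad 1-\alpha\min(p)+\tfrac12\alpha^2\max(p)=r.$$
Lemma 2.1, applied at $(\bar x,\bar s)$, yields
$$\frac{v^{k+1}}{\bar\mu}-e=(e-\alpha p)(p-e)+\alpha^2\frac w{\bar\mu},\qquad \frac{\|w\|_2}{\bar\mu}\le\tfrac12\max(p)\,\bar\tau^2 .$$
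Therefore
$$\Big\|\frac{v^{k+1}}{\bar\mu}-e\Big\|_2\le(1-\alpha\min(p))\bar\tau+\tfrac12\alpha^2\max(p)\bar\tau^2\le r\bar\tau\le\tau .$$
Thus $v^{k+1}>0$ and $\delta(v^{k+1})\le\tau$. Finally, $\bar v+\alpha u=\bar v(e-\alpha p+\alpha e)>0$, so the new pair is positive by Lemma 2.1(c). □

## 3. The algorithm based on ∞-norm neighborhoods

For $v>0$ and $0\le\tau<1$, the inequality $\|v/\nu-e\|_\infty\le\tau$ says that $\max(v)/(1+\tau)\le\nu\le\min(v)/(1-\tau)$. Hence
$$\delta(v)\le\tau\iff(1-\tau)\max(v)\le(1+\tau)\min(v).\tag{6}$$
At the least such $\tau$, the interval for $\nu$ is a single point $\mu$, and
$$\max(v)=(1+\delta(v))\mu,\qquad\min(v)=(1-\delta(v))\mu.\tag{7}$$
This proves the second formula in (2).

**Algorithm 3.1.** Let $n\ge2$. Choose either
$$\lambda=\tfrac34\ \text{ and }\ 0<\bar\tau\le\tfrac12,\qquad\text{or}\qquad\lambda=1\ \text{ and }\ 0<\bar\tau<1 .$$
Put $d=\min\{(1-\bar\tau)/n,\ \bar\tau/2\}$ and $\tau=\bar\tau-d$, and take $(x^0,s^0)\in\mathcal N(\tau)$. For $k=0,1,\dots$, until $g^k\le\varepsilon$, do the following.

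*Step 1 (Predictor).* As in Algorithm 2.1, with the ∞-norm.

*Step 2 (Corrector).* From $(\bar x,\bar s)$ move to $(x^{k+1},s^{k+1})$ along the direction for $u=\bar\mu e-\bar v$, with steplength $\alpha=2\lambda d/\bar\tau\le1$.

The directions and the predictor rule are those of [13, Algorithm 3.1]. So is $\tau$ whenever $\bar\tau\ge2/(n+2)$; for $\bar\tau=1/2$ this covers every $n\ge2$. Otherwise our $\tau$ is larger, so every starting point allowed in [13] is allowed here. The steplengths are compared after Theorem 3.2.

**Theorem 3.1.** *Algorithm 3.1 is well defined, and for all $k$:*

(i) *$(x^k,s^k)\in\mathcal N(\tau)$ and $(\bar x^k,\bar s^k)\in\mathcal N(\bar\tau)$;*

(ii) *$g^{k+1}\le(1-\gamma\theta^k)g^k$, where $\gamma=1-\lambda\sqrt{(1+\bar\tau)/2}>0$; in particular, $\gamma>1/4$ if $\lambda=3/4$;*

(iii) *$\theta^k\ge\sigma/n$, where $\sigma=\frac12\sqrt{\bar\tau(1-\bar\tau)}$.*

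*For fixed $\bar\tau$, it therefore stops within $\mathrm O(n\log((x^0)^{\mathrm T}s^0/\varepsilon))$ iterations.*

**Proof.** Assume inductively that $(x,s)=(x^k,s^k)\in\mathcal N(\tau)$, so that Lemma 2.2 applies.

(i) For the corrector direction, Lemma 2.1 gives
$$\frac{v^{k+1}}{\bar\mu}-e=(1-\alpha)(p-e)+\alpha^2\frac w{\bar\mu},\qquad \frac{\alpha^2q_i}{\bar\mu}=\frac{\alpha^2(1-p_i)^2}{4p_i}\le\frac{\lambda^2d^2}{1-\bar\tau}\le\frac{\lambda^2d}n .$$
The components of $(1-\alpha)(p-e)$ have absolute value at most $\bar\tau-2\lambda d$. By Lemma 2.1(b) and $n\ge2$, those of $\alpha^2w/\bar\mu$ lie in $[-\lambda^2d,\ \lambda^2d/2]$. Hence
$$0<1-\tau-(1-\lambda)^2d\ \le\ \frac{v_i^{k+1}}{\bar\mu}\ \le\ 1+\tau-\big(2\lambda-1-\tfrac12\lambda^2\big)d .$$
For $\lambda=1$, this interval lies in $[1-\tau,1+\tau]$. For $\lambda=3/4$, it is $[1-\tau-d/16,\ 1+\tau-7d/32]$, and the criterion (6) holds because $2(1+\tau)\le7(1-\tau)$ for $\tau\le1/2$. In both cases $\delta(v^{k+1})\le\tau$. The new pair is positive by Lemma 2.1(c), since $\bar v+\alpha u=(1-\alpha)\bar v+\alpha\bar\mu e>0$.

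(ii) By (3), $\bar\mu-\bar g\le\bar\tau\bar\mu$, so
$$g^{k+1}=\bar g+\alpha(\bar\mu-\bar g)\le(1-\theta)g+2\lambda d\bar\mu.\tag{8}$$
We bound $2d\bar\mu$ in two ways. For the predictor direction, Lemma 2.1(b) gives
$$(1-\theta/2)^2v-\tfrac14\theta^2ng\,e\ \le\ \bar v\ \le\ (1-\theta/2)^2v .$$
Using (7) for $\bar v$ and (6) for $v$, we obtain
$$2d\bar\mu=(1-\tau)\max(\bar v)-(1+\tau)\min(\bar v)\le\tfrac14(1+\tau)\theta^2ng.\tag{9}$$
Also $2d\bar\mu\le2(1-\bar\tau)\bar\mu/n\le2\bar g/n\le2g/n$. Multiplying the two bounds gives
$$2d\bar\mu\le\theta g\sqrt{(1+\tau)/2},$$
and (ii) follows from (8).

(iii) This is (5), since $d\ge\bar\tau(1-\bar\tau)/n$. □

The next result is stated in [13] with a reference to a similar proof elsewhere. We derive it from (5) and two classical facts.

- (Goldman and Tucker [1].) A primal–dual feasible linear program has an optimal pair $(x^*,s^*)$ with $x^*+s^*>0$.
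- (Stewart [9]; the result goes back to Dikin.) If $X$ has full column rank, the matrices $X(X^{\mathrm T}DX)^{-1}X^{\mathrm T}D$ are bounded uniformly over positive diagonal $D$. Equivalently, each subspace $L$ has a constant $\chi$, independent of $D$, such that $h\in L$ and $D(h-f)\in L^\perp$ imply $\|h\|_2\le\chi\|f\|_2$.

The first step below is the argument of Güler and Ye [3]. For earlier use of the projection bound in predictor–corrector methods, see [7].

**Theorem 3.2.** *Suppose that Algorithm 2.1 or 3.1, run with $\varepsilon=0$, generates an infinite sequence. Then $g^{k+1}=\mathrm O((g^k)^2)$, with a constant depending on the problem and the radii. Every accumulation point of $(x^k,s^k)$ is a strictly complementary solution.*

**Proof.** Let $(x,s)=(x^k,s^k)$. From $(x-x^*)^{\mathrm T}(s-s^*)=0$ we get $x^{\mathrm T}s^*+s^{\mathrm T}x^*=ng$. So $x_is_i^*\le ng$ and $s_ix_i^*\le ng$. Together with $x_is_i\ge\kappa g$, this gives
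$$s\ge\kappa s^*/n,\qquad x\ge\kappa x^*/n .$$
As $g^k\to0$, the claim on accumulation points follows. The same inequalities show that the vectors $xs^*/s$ and $sx^*/x$ are $\mathrm O(g)$.

For the predictor direction, (4) gives
$$\frac sx\Big(\Delta x+\frac{xs^*}s\Big)=s^*-s-\Delta s\in\operatorname{range}A^{\mathrm T},\qquad \frac xs\Big(\Delta s+\frac{sx^*}x\Big)=x^*-x-\Delta x\in\ker A .$$
By the projection bound, $\Delta x$ and $\Delta s$ are $\mathrm O(g)$. Then (3) and (5) give $\bar g\le2(1-\theta)\mu\le2\|w\|/d=\mathrm O(g^2)$. In both algorithms $g^{k+1}$ lies between $\bar g$ and $\bar\mu$, so $g^{k+1}\le\bar g/(1-\bar\tau)=\mathrm O(g^2)$. □

It remains to explain why Algorithm 3.1 differs from its original. Nothing above depends on this discussion. In [13] one has $\bar\tau\le1/2$ and $d=(1-\bar\tau)/n$, and the printed steplength is
$$\frac{2d}{n\big(1+\sqrt{1-dn\bar\mu/\min(\bar v)}\big)} .$$
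The proof there takes this number to be the least root of
$$1-t+t^2\frac{n\bar\tau\bar\mu}{4\min(\bar v)}=\frac\tau{\bar\tau},$$
which is [13, Eq. (25)]. By Lemma 2.2 and (7), however, $\min(\bar v)=nd\bar\mu$. So the printed steplength equals $2d/n$, whereas the equation has the double root $2d/\bar\tau$. This root is our step with $\lambda=1$.

**Proposition 3.1.** *Let $n\ge2$, $0<\bar\tau\le1/2$, $d=(1-\bar\tau)/n$ and $\tau=\bar\tau-d\ge0$, as in [13]. For all such parameters there are instances with $\theta^0<1$. Moreover:*

(a) *With $\alpha=2d/n$, every such instance has $(x^1,s^1)\notin\mathcal N(\tau)$.*

(b) *With $\alpha=2\lambda d/\bar\tau$, where $\lambda$ and $\bar\tau$ are fixed, there are instances for which*
$$\frac{g^0-g^1}{\theta^0g^0}\to1-\lambda\sqrt{(1+\bar\tau)/2}\qquad(n\to\infty).$$
*Thus for $\lambda=1$ and $\bar\tau>1/8$, the constant $\gamma\ge1/4$ claimed in [13] is unattainable.*

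(c) *With $\alpha=2d/\bar\tau$, $n=2$ and $\bar\tau=1/3$, every instance with $\theta^0<1$ has $(x^1,s^1)\notin\mathcal N(\tau)$. Thus the safeguard on $d$ cannot simply be omitted.*

**Proof.** Let $v=(1+\tau,1-\tau,\dots,1-\tau)^{\mathrm T}$, $a=\sqrt v$ and $z=\|a\|_2e_n$, where $e_n$ is the last unit vector. Take
$$A=(a+z)^{\mathrm T},\qquad b=Aa,\qquad c=a,\qquad x^0=s^0=a.$$
This pair lies in $\mathcal N(\tau)$. The predictor direction is $\Delta x=(z-a)/2$, $\Delta s=-(z+a)/2$, so
$$x(t)s(t)=(1-t/2)^2v-\tfrac14t^2ng\,e_n.\tag{10}$$
The last component is negative at $t=1$. Hence $\theta^0<1$.

(a) Here $\alpha\bar\tau\le d/2$. By Lemma 2.1, each component of $v^1/\bar\mu-p$ has absolute value at most
$$\alpha\bar\tau+\frac{n(\alpha\bar\tau)^2}{4(1-\bar\tau)}\le\frac d2+\frac d{16}<d .$$
By (7), $\max(v^1)>(1+\tau)\bar\mu$ and $\min(v^1)<(1-\tau)\bar\mu$. This violates (6).

(b) For the instance (10), equality holds in (9), that is,
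$$(n\theta)^2=\frac{8(1-\bar\tau)\bar\mu}{(1+\tau)g},\qquad\text{where}\quad\bar\mu=(1-\theta/2)^2\frac{1+\tau}{1+\bar\tau}\le1 .$$
As $n\to\infty$, we have $\tau\to\bar\tau$ and $g\to1-\bar\tau$. Hence $\theta\to0$, $\bar\mu\to1$, $\bar\mu-\bar g\to\bar\tau$ and $n\theta\to\sqrt{8/(1+\bar\tau)}$. By the equality in (8), the quotient in (b) equals $1-\alpha(\bar\mu-\bar g)/(\theta g)$, which has the stated limit.

(c) Here $\tau=0$, $\alpha=2$ and, up to order, $p=(4/3,2/3)$. Lemma 2.1 gives $v^1_1+v^1_2=2\bar\mu$ and $v_1^1/\bar\mu\le2/3+4/48=3/4$. So $v^1$ is not a multiple of $e$. □

The computation in (b) does not use $\bar\tau\le1/2$. The constant $\gamma$ in Theorem 3.1 is therefore the best one independent of $n$, for each admissible pair $(\lambda,\bar\tau)$.

## 4. Conclusions and future work

To bound the least value of a proximity measure along a step, one does not need to follow its minimizer. The trial value $(1-\theta)\mu$ settles the predictor in both norms, and the resulting inequality (5) yields both the global steplength bound and the local quadratic rate. In the ∞-norm, the linear description (6) of the neighborhood also gives the sharp rate of decrease of the gap. With the corrected steplength and the safeguard $\tau\ge\bar\tau/2$, every outer radius in $(0,1)$ is covered.

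The constants $\gamma$ and $\sigma$ of Theorem 3.1 tend to zero as $\bar\tau\to1$. Our analysis therefore says nothing about the other problem raised in [13], in which the neighborhood is the whole positive orthant.
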